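\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bphi}{\bar\varphi}

\title{Optimal orders of the signal and of the GIC penalty for misspecified binary regression with coordinatewise subgaussian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how strong the signal must be for recovering the support of the risk minimizer in a possibly misspecified binary regression with $n$ observations and $p$ predictors, at most $k$ of them active. Each predictor is subgaussian, and the eigenvalues of the Hessian of the risk at its minimizer are bounded from below by a small constant, but not from above. For the logistic loss and $k^2\log^4(np)=o(n)$, we prove that the minimax threshold for $n\beta_{min}^{*2}$ has order
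\[
\log p+\frac{k\log\log k}{\log k}.
\]
For a class of smooth convex Lipschitz losses and $k^{5/2}\log^3(np)=o(n)$, the order is $\log p+V(k)$, where $V(k)\ge\sqrt k$ is determined by the decay of the curvature of the loss. It is attained by a Lasso-based procedure which deliberately enlarges the screened model. Under the same conditions, the smallest penalty which keeps the Generalized Information Criterion (GIC) from overfitting has order $V(k/\log p)\log p$. Exhaustive GIC search with a deterministic penalty needs at least this order of $n\beta_{min}^{*2}$, and so is not always minimax optimal.
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)\in\mathbb R^p\times\{0,1\}$ whose law may change with $n$. No form is assumed for the response function $P(Y=1|X=x)$. Every coordinate of $X$ is $Subg(\sigma^2)$, that is $E\exp(uX_j)\le\exp(u^2\sigma^2/2)$ for all real $u$. For a convex loss $\varphi$ put $Z=(2Y-1)X$ and
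\[
R(b)=E\varphi(b^TZ),\qquad R_n(b)=\frac1n\sum_{i=1}^n\varphi(b^TZ_i).
\]
The object of selection is the support $s^*$ of the minimizer $\beta^*$ of $R$. We suppose that $|s^*|\le k$ and write $\beta^*_{min}=\min_{j\in s^*}|\beta_j^*|$. The Generalized Information Criterion with penalty $a_n$ is
\[
GIC(w)=n\inf_{\supp b\subseteq w}R_n(b)+a_n|w|,\qquad w\subseteq\{1,\ldots,p\}.
\]

\citet{KM} study this problem for Lipschitz losses, assuming that $R$ grows quadratically near $\beta^*$. They order the predictors by the Lasso and minimize GIC over the resulting nested family. Their consistency result requires
\begin{equation}\label{KMcond}
k^2\log p=o(n\beta_{min}^{*2}),\qquad k\log p=o(a_n),
\end{equation}
and they single out the second requirement as the most restrictive one in their analysis of overfitting. In a correctly specified linear model with a well-conditioned design, $\log p$ is the familiar order for both the signal and the penalty \citep{W09,CC}. It is natural to ask whether the factors involving $k$ can be removed from (\ref{KMcond}).

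We show that they can be reduced but not removed, and we find their order. To a loss satisfying condition (L) of Section 2 we attach a function $V$ with $\sqrt x\le V(x)\le x$ for $x\ge1$. As $x\to\infty$,
\[
V(x)\asymp\frac{x\log\log x}{\log x}\ \ \text{(logistic loss)},\qquad
V(x)\asymp(x\log x)^{3/4}\ \ \text{(pseudo-Huber loss)}.
\]
Define
\begin{equation}\label{rates}
\Gamma=\log p+V(k),\qquad \Lambda=V(k/\log p)\log p .
\end{equation}
We work on the class of laws for which the smallest eigenvalue of $D^2R(\beta^*)$ is at least $\theta$, with $\sigma$ a large and $\theta$ a small constant. If $k^3\log^3(np)=o(n\Gamma)$, then:
\begin{itemize}
\item The minimax threshold for $n\beta_{min}^{*2}$ has order $\Gamma$ (Theorems \ref{thLow} and \ref{thUp}).
\item The smallest penalty for which GIC rejects all proper supersets of $s^*$ of size at most $k$ has order $\Lambda$. No deterministic penalty makes exhaustive GIC search uniformly consistent when $n\beta_{min}^{*2}=o(\Lambda)$ is allowed (Theorems \ref{thGICup} and \ref{thGIClow}). The ratio $\Lambda/\Gamma$ can tend to infinity.
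\end{itemize}
The laws used in the lower bounds satisfy the tail and margin conditions of \citet{KM}, so these bounds limit every improvement of (\ref{KMcond}) in their setting. The upper bounds use more than their assumptions: smoothness of the loss, an unrestricted lower eigenvalue bound, and the above relation between $n$, $k$ and $p$.

The source of the term $V(k)$ is as follows. A fraction of order $1/t$ of the observations can have margin $\beta^{*T}Z$ near $-t$, where the loss has slope of order one and little curvature. On these observations the active predictors can share a common factor, which then contributes much to the variance of the score and little to the Hessian. An inactive predictor that is correlated with the active ones inherits this variance. The response function needed for this is simply a halfspace with one quarter of the labels flipped at random.

Among earlier results on GIC, the closest is Theorem 4 of \citet{PRSFM}. For a fixed design and a convex loss it gives a sufficient penalty of order $\max(\log p,|s^*|)$, without a matching lower bound. \citet{DFBL} prove consistency of a criterion with a logarithmic penalty and a trace correction in misspecified generalized linear models. They bound the sparse eigenvalues from above and the curvature of the loss from below, which excludes the effect described here.

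The difference between the variance of the score and the Hessian under misspecification is classical \citep{White}. Mass placed where a convex loss is almost linear appears in the examples of \citet{LS} and \citet{HKL}, which concern prediction. \citet{CLM} show that large misclassified margins are rare at the logistic risk minimizer, and our Lemma \ref{lemSplit} is in the same spirit. We are not aware of earlier work identifying either order in (\ref{rates}).

Our procedure borrows multistage reweighting of the Lasso from \citet{Z13} and \citet{HZ}, and cleaning on a second subsample from \citet{WR}. The local expansions use self-concordance as in \citet{Bach}. The new ingredient is an augmentation step, in which a version of the trace of \citet{Tak} is increased rather than penalized.

Section 2 gives the assumptions and the inequality behind the function $V$. Section 3 contains the construction and the minimax lower bound. GIC is treated in Section 4, and the optimal procedure in Section 5. Three technical proofs are placed in the Appendix.

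\section{Definitions and auxiliary results}

The following condition on the loss is assumed throughout.
\begin{enumerate}
\item[(L)] The function $\varphi\ge0$ is twice differentiable, $\varphi'(0)<0$, $|\varphi'|\le L$, $\varphi''>0$, and $\log\varphi''$ is $L$-Lipschitz. Moreover, $\varphi''(u)\,g(1\vee|u|)$ is bounded away from $0$ and $\infty$, for a continuous function $g$ on $[1,\infty)$ such that $g(1)=1$ and $g(t)/t$ is nondecreasing.
\end{enumerate}
The logistic loss $\log(1+e^{-u})$ satisfies (L) with $g(t)=e^{t-1}$. The pseudo-Huber loss $\sqrt{1+(1-u)^2}-1$ satisfies it with $g(t)=t^3$.

For $x\ge1$ let $t_x\ge1$ be the unique solution of
\begin{equation}\label{tx}
g(t)=x\,\frac{1+\log t}{t},
\end{equation}
and for $0<x<1$ let $t_x=1$. We define $V(x)=g(t_x)$. Then $V$ is nondecreasing and $V(x)/x$ is nonincreasing, so a constant factor in $x$ changes $V(x)$ by at most that factor. As $g(t)\ge t$, we have $\sqrt x\le V(x)\le x$ for $x\ge1$. Solving (\ref{tx}) gives the two examples in the Introduction.

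We always take $k\ge3$ and $p\ge2k$. Then $\Gamma/2\le\Lambda\le\max(k,\log p)$. Let $\cP=\cP(k,p,\mu)$ be the class of laws for which every $X_j$ is $Subg(\sigma^2)$ and $R$ has a minimizer $\beta^*$ with
\[
|s^*|\le k,\qquad |\beta^*_j|\ge\mu\ \text{ for }j\in s^*,\qquad H:=D^2R(\beta^*)\succeq\theta I .
\]
The constants $\sigma,\theta>0$ are fixed. In all lower bounds we assume $\sigma\ge\sigma_0$ and $\theta\le\theta_0$, where $\sigma_0,\theta_0>0$ depend only on the loss. Positive constants $c,C$ may change from line to line and depend only on the loss, $\sigma$ and $\theta$.

In asymptotic statements $n,p\to\infty$, while $k$, $\mu$ and the law in $\cP$ may depend on $n$. Upper bounds are thus uniform over $\cP$. Put $\ell=\log(np)$ and $\omega=(k\ell)^{3/2}/n$. We use the dimension condition
\begin{enumerate}
\item[(D)] $(k\ell)^3=o(n\Gamma)$, or equivalently $\omega=o(\sqrt{\Gamma/n})$.
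\end{enumerate}
Since $\Gamma\le2k\ell$, it implies $k\ell=o(\sqrt n)$. It holds if $k^{5/2}\ell^3=o(n)$, and for the logistic loss also if $k^2\ell^4=o(n)$.

Write $T=\beta^{*T}Z$, $\psi=\varphi'(T)$ and
\[
\xi=\nabla R_n(\beta^*),\quad H_n=D^2R_n(\beta^*),\quad \Sigma=EZZ^T,\quad \Sigma_n=\frac1n\sum_{i=1}^nZ_iZ_i^T .
\]
Note that $E\psi Z=0$. The standard basis vectors are $e_j$. A subscript $A$ on a matrix denotes its $A\times A$ block, and vectors indexed by $A$ are extended by zeros.

The first lemma splits the variance of the score into two parts, which correspond to the two sides of (\ref{tx}).

\begin{lemma}\label{lemSplit}
For every law in $\cP$ and every $t\ge1$,
\[
E\big[\psi^21\{|T|\le t\}ZZ^T\big]\preceq Cg(t)H,\qquad
\max_jE\big[\psi^21\{|T|>t\}Z_j^2\big]\le C\,\frac{1+\log t}{t}.
\]
\end{lemma}

\begin{proof}
If $|T|\le t$, then $\psi^2\le L^2\le Cg(t)\varphi''(T)$. This gives the first bound.

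By convexity, $T\psi\ge\varphi(T)-\varphi(0)\ge-\varphi(0)$. Also $ET\psi=\beta^{*T}E\psi Z=0$. Hence $E|T\psi|\le2\varphi(0)$ and $E|\psi|1\{|T|>t\}\le2\varphi(0)/t$. For $a=4\sigma^2(1+\log t)$ we obtain
\[
E\big[\psi^21\{|T|>t\}Z_j^2\big]\le\frac{2La\varphi(0)}t+L^2E\big[Z_j^21\{Z_j^2>a\}\big].
\]
The last term is at most $C/t$, by the Cauchy--Schwarz inequality and subgaussianity.
\end{proof}

\begin{lemma}\label{lemBern}
Assume (D). Let $h$ be a function with $|h|\le L$, and let
$\zeta=n^{-1}\sum_ih(T_i)Z_i-Eh(T)Z$. Suppose that $\|u\|_1\le K\sqrt k$, $v\ge1$ and $E(h(T)u^TZ)^2\le v$. Then for large $n$ and $1\le x\le3\ell$,
\[
P\big(|u^T\zeta|>C_K\sqrt{vx/n}\big)\le2e^{-x}.
\]
\end{lemma}

Let $\cE$ be the event that $\max_{i,j}|Z_{ij}|\le C_0\sqrt\ell$ and that all entries of $\xi$, $H_n-H$ and $\Sigma_n-\Sigma$ are at most $C_0\sqrt{\ell/n}$ in absolute value. These entries are averages of centred subexponential variables. Under (D), Bernstein's inequality and the union bound give $P(\cE)\to1$ for a sufficiently large constant $C_0$, which we now fix.

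Two consequences of $\cE$ will be used repeatedly. First, $|\Delta^T(H_n-H)\Delta|\le C_0\sqrt{\ell/n}\,\|\Delta\|_1^2$. Thus for every fixed $K$ and large $n$,
\begin{equation}\label{RE}
\Delta^TH_n\Delta\ge\tfrac12\Delta^TH\Delta\ge\tfrac\theta2\|\Delta\|_2^2
\qquad\text{if }\|\Delta\|_1\le K\sqrt k\,\|\Delta\|_2 .
\end{equation}
Second, if $\|b-\beta^*\|_1\le\ell^{-1/2}$, then $|Z_i^T(b-\beta^*)|\le C_0$, and (L) yields
\begin{equation}\label{SC}
D^2R_n(b)\succeq cH_n,\qquad
|\varphi''(b^TZ_i)-\varphi''(T_i)|\le C\varphi''(T_i)\,|Z_i^T(b-\beta^*)| .
\end{equation}

Let $\hat\beta(w)$ minimize $R_n$ over vectors supported in $w$. Let $\hat\beta_L$ minimize $R_n(b)+\lambda_0\|b\|_1$, where $\lambda_0=2C_0\sqrt{\ell/n}$.

\begin{lemma}\label{lemLoc}
Assume (D). The following holds on $\cE$ for large $n$. The estimators $\hat\beta_L$ and $\hat\beta(w)$, for $w\supseteq s^*$ with $|w|\le k$, exist, and their differences $\Delta$ from $\beta^*$ satisfy
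\begin{equation}\label{loc}
\Delta^TH\Delta\le Ck\ell/n,\qquad \|\Delta\|_1\le Ck\sqrt{\ell/n}=o(\ell^{-1/2}).
\end{equation}
For every vector $\Delta$ satisfying (\ref{loc}) and every $a\in[0,1]$,
\begin{equation}\label{lin}
\big\|\big(D^2R_n(\beta^*+a\Delta)-H\big)\Delta\big\|_\infty\le C\omega/\sqrt k .
\end{equation}
\end{lemma}

Lemmas \ref{lemBern} and \ref{lemLoc} are proved in the Appendix.

\section{Lower bound for a general selection rule}

The main result of this section is Theorem \ref{thLow}, which does not need (D). Its proof changes the law of a rare group of observations so slightly that the change is hard to detect, and yet one more predictor becomes active. All constants in this section depend only on the loss. We begin with a criterion for quadratic growth of the risk.

\begin{lemma}\label{lemMargin}
Suppose that $\nabla R(\beta)=0$ and that the law of $Z$ has a mixture component of weight at least $1/2$ on which $Z$ equals, up to a sign, a Gaussian vector $W$ with ${\rm Cov}(W)\succeq I/2$ and $E(\beta^TW)^2\le C$. Then
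\begin{equation}\label{growth}
R(\beta+\Delta)-R(\beta)\ge c\min(\|\Delta\|_2^2,\|\Delta\|_2)\qquad\text{for all }\Delta\in\mathbb R^p .
\end{equation}
\end{lemma}

\begin{proof}
The left side is the mean of $\varphi(u+h)-\varphi(u)-\varphi'(u)h$, with $u=\beta^TZ$ and $h=\Delta^TZ$. This expression is nonnegative, and is at least $c\min(h^2,|h|)$ for bounded $u$. On the Gaussian component we have $|u|\le C$ and $|h|\ge c\|\Delta\|_2$ with probability at least $1/2$, by Markov's inequality and the bound on the normal density.
\end{proof}

Inequality (\ref{growth}) shows that $\beta$ is the unique minimizer and that $D^2R(\beta)\succeq\theta_0I$. It also gives both margin conditions of \citet{KM}, namely (MC) with the identity matrix and $C_1(w)$ for every $w$, with constants independent of $n$, $k$ and $p$.

\medskip
\noindent\textbf{The construction.}
Put $\bphi(u)=\frac34\varphi(u)+\frac14\varphi(-u)$. We have $\bphi'(0)<0$. Since $\varphi\ge0$, also $\lim_{u\to\infty}\bphi'(u)\ge|\varphi'(0)|/4$. Fix $K_0\ge2$ with $\bphi'(K_0)>0$. Then fix $\kappa\in(0,1]$ so small that
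\[
c_0:=-E\big[\kappa|N_0|\,\bphi'(\kappa|N_0|)\big]\in\big(0,\bphi'(K_0)\big],\qquad N_0\sim N(0,1).
\]
Let $S=\{1,\ldots,k-1\}$ and take an integer $1\le d\le(k-1)/2$. Define
\[
x=\frac{k-1}d,\qquad t=t_x,\qquad \alpha^2=x(1+\log t)=tg(t),\qquad
\frac\pi{1-\pi}=\frac{c_0}{K_0t\,\bphi'(K_0t)} .
\]
It follows that
\begin{equation}\label{par}
\pi\le1/3,\qquad \pi\asymp1/t,\qquad t\le\alpha,\qquad \pi\alpha^2\asymp g(t)=V(x).
\end{equation}

Let $f_0=(k-1)^{-1/2}\sum_{j\in S}e_j$. Let $f_1,\ldots,f_d$ be unit vectors with disjoint supports in $S$, each with $\lfloor x/2\rfloor$ positive and $\lfloor x/2\rfloor$ negative entries of equal magnitude. They are orthogonal to $f_0$, and $\|f_r\|_\infty\le\sqrt{2/x}$. For $j\ge k$ choose $v_j\in{\rm span}(f_1,\ldots,f_d)$ with $\|v_j\|_2\le1$. Let $\Pi$ be the orthogonal projection onto the vectors supported in $S$ and orthogonal to $f_0$.

Take independent $G,G'\sim N(0,\Pi)$, standard normal $N_0,N_k,\ldots,N_p$, and fair signs $\varepsilon_0,\ldots,\varepsilon_d$. Independently of these, call an observation \emph{outlying} with probability $\pi$ and \emph{regular} otherwise, and set
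\[
U=\begin{cases}
|N_0|f_0+G+\sum_{j\ge k}\big(v_j^T(G+G')+N_j\big)e_j&\text{if it is regular},\\[2pt]
(K_0t/\kappa)f_0+\alpha\sum_{r=1}^d\varepsilon_rf_r&\text{if it is outlying}.
\end{cases}
\]
The law $P_0$ is given by
\begin{equation}\label{link}
X=\varepsilon_0U,\qquad P(Y=1|X)=\tfrac14+\tfrac12\,1\{f_0^TX>0\}.
\end{equation}
As $f_0^TU>0$, we have $Z=\nu U$, where the sign $\nu$ is independent of $U$ and equals $1$ with probability $3/4$. Thus $R(b)=E\bphi(b^TU)$. Note also that $E(X|f_0^TX)=f_0f_0^TX$, so the regression of $X$ on the true index is linear.

\begin{lemma}\label{lemP0}
Under $P_0$ we have $\beta^*=\kappa f_0$, and (\ref{growth}) holds. Moreover, $P_0\in\cP(k,p,\mu)$ for $\mu\le\kappa/\sqrt k$.
\end{lemma}

\begin{proof}
Given the type of the observation and $N_0$, the part of $U$ orthogonal to $f_0$ is centred. Therefore
\[
\nabla R(\kappa f_0)=\kappa^{-1}\big\{-(1-\pi)c_0+\pi K_0t\,\bphi'(K_0t)\big\}f_0=0 .
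\]
For regular observations $X$ is centred Gaussian with coordinate variances at most $3$. With $v=\sum_{j\ge k}\Delta_jv_j$, the variance of $\Delta^TX$ is
\begin{equation}\label{var}
(f_0^T\Delta)^2+\|\Pi\Delta+v\|_2^2+\|v\|_2^2+\sum_{j\ge k}\Delta_j^2\ \ge\ \tfrac12\|\Delta\|_2^2 .
\end{equation}
So Lemma \ref{lemMargin} applies. For outlying observations, $t\le\alpha$ gives $X_j^2\le C\alpha^2/x=C(1+\log t)$. Hence $E\exp(cX_j^2)\le C+\pi et\le C$ for a small $c$. A symmetric variable with this property is $Subg(\sigma_0^2)$.
\end{proof}

For the term $\log p$ we use a standard Gaussian family. Let $\kappa'$ minimize $u\mapsto E\varphi(u(1+N_0))$. This function is coercive and has a negative derivative at zero, so $\kappa'>0$. For $j\ge k$ and $\mu\le c/\sqrt k$ put
\[
m_j=\sqrt{1-(\mu/\kappa')^2}\,f_0+(\mu/\kappa')e_j .
\]
Under the law $Q_j$, let $Z\sim N(m_j,I)$, let $Y$ be an independent fair label, and let $X=(2Y-1)Z$. The coordinates of $X$ are $Subg(2)$. The gradient of the risk vanishes at $\kappa'm_j$, because the part of $Z$ orthogonal to $m_j$ is centred and independent of $m_j^TZ$. By Lemma \ref{lemMargin}, $Q_j\in\cP(k,p,\mu)$, with $s^*=S\cup\{j\}$ and $\beta_j^*=\mu$.

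\begin{theorem}\label{thLow}
Assume (L), $\sigma\ge\sigma_0$ and $\theta\le\theta_0$. There are $c,C>0$ such that for all $n$, all $0<\mu\le c/\sqrt k$ and every selection rule $\hat s$,
\[
\sup_{P\in\cP(k,p,\mu)}P(\hat s\ne s^*)\ge
\max\left\{\frac14\exp\Big(-\frac{Cn\mu^2}{V(k)}\Big),\ \frac12-\frac{Cn\mu^2}{\log p}\right\}.
\]
The bound remains valid if $\cP$ is restricted to laws satisfying (\ref{growth}).
\end{theorem}

\begin{proof}
Take $d=1$, $v_k=f_1$ and $v_j=0$ for $j>k$. Let $0<\delta\le c/\sqrt k$ and $\eta=\delta/(\pi\alpha)$. By (\ref{par}), $\eta\le C\delta<1$. Define $P_1$ as $P_0$, except that $E\varepsilon_1=\eta$. The response function (\ref{link}) is the same, and so is the proof of subgaussianity. Revealing the type of the observation and $\varepsilon_1$ can only increase the Kullback--Leibler divergence, so
\begin{equation}\label{KL}
KL(P_1,P_0)\le\pi\eta^2=\frac{\delta^2}{\pi\alpha^2}\le\frac{C\delta^2}{V(k)} .
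\end{equation}

Let $R^0,R^1$ be the two risks and $\beta^0=\kappa f_0$. With $a(b)=K_0t\,f_0^Tb/\kappa$,
\[
R^1(b)-R^0(b)=\frac{\pi\eta}2\Big\{\bphi\big(a(b)+\alpha f_1^Tb\big)-\bphi\big(a(b)-\alpha f_1^Tb\big)\Big\}.
\]
This is at most $L\delta|f_1^Tb|$ in absolute value. Together with (\ref{growth}) it gives
\begin{equation}\label{pert}
R^1(\beta^0+\Delta)-R^1(\beta^0)\ge c\min(\|\Delta\|_2^2,\|\Delta\|_2)-L\delta|f_1^T\Delta| .
\end{equation}
Hence, for small $\delta$, $R^1$ has a minimizer $\beta^1$ and $\|\beta^1-\beta^0\|_2\le C\delta$.

We next find the form of $\beta^1$. The outlying part of $R^1(b)$ depends only on $f_0^Tb$ and $\gamma=f_1^Tb$. For a regular observation, $b^TU$ given $N_0$ is normal with mean $|N_0|f_0^Tb$ and variance
\[
\|\Pi b+b_kf_1\|_2^2+2b_k^2+\sum_{j>k}b_j^2 .
\]
By strict convexity of $\bphi$, the regular part of the risk is strictly increasing in this variance. Minimizing the variance for fixed $f_0^Tb$ and $\gamma$, we find that for some $\kappa_1$ and $\gamma$,
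\begin{equation}\label{form}
\beta^1=\kappa_1f_0+\gamma f_1-\frac\gamma3e_k .
\end{equation}

To bound $|\gamma|$ from below, consider $F(u)=R^1(\beta^0-uf_1)$. We have $F'(0)=-\delta\bphi'(K_0t)\le-c\delta$. For $0\le u\le t/\alpha$, the arguments of $\bphi$ on outlying observations are at least $t$. Thus by (\ref{par}),
\[
F''(u)\le C+C\pi\alpha^2/g(t)\le C .
\]
Since $t/\alpha\ge k^{-1/2}$, we may take $u$ equal to a small multiple of $\delta$. This yields $R^1(\beta^1)-R^1(\beta^0)\le-c\delta^2$, and (\ref{pert}) now shows that $|\gamma|\ge c\delta$.

For $j\in S$ we have $|\beta^1_j|\ge(\kappa-C\delta)/\sqrt{k-1}\ge\kappa/(2\sqrt k)$. Choose $\delta$ to be a sufficiently large multiple of $\mu$. Then $\supp\beta^1=S\cup\{k\}$ and all its nonzero entries are at least $\mu$ in absolute value. By (\ref{var}) and (\ref{form}), Lemma \ref{lemMargin} applies at $\beta^1$. Therefore $P_0,P_1\in\cP$, and their supports differ. By the Bretagnolle--Huber inequality \citep[Chapter 2]{Tsy}, the two error probabilities sum to at least $\frac12\exp(-nKL(P_1,P_0))$. The first bound follows from (\ref{KL}).

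For the second bound, the laws $Q_k,\ldots,Q_p$ have different supports and pairwise divergences $(\mu/\kappa')^2$. By Fano's inequality the largest error probability is at least
\[
1-\frac{n(\mu/\kappa')^2+\log2}{\log(p-k+1)} .
\]
It remains to use $p-k+1\ge\max(4,\sqrt p)$.
\end{proof}

\section{The order of the GIC penalty}

Theorem \ref{thGICup} gives a sufficient penalty, and Theorem \ref{thGIClow} shows that its order cannot be lowered. Both rest on an expansion of the fit on $s^*$. Write $\hat\beta^o=\hat\beta(s^*)$ and $\hat\xi=\nabla R_n(\hat\beta^o)$, so that $\hat\xi_{s^*}=0$. Define
\[
u_j=H_{s^*}^{-1}e_j\ \ (j\in s^*),\qquad u_j=e_j-H_{s^*}^{-1}H_{s^*j}\ \ (j\notin s^*).
\]

\begin{lemma}\label{lemOr}
Assume (D). On $\cE$, uniformly in $j$,
\begin{equation}\label{exp}
\hat\beta_j^o-\beta_j^*=-u_j^T\xi+O(\omega)\ \ (j\in s^*),\qquad
\hat\xi_j=u_j^T\xi+O(\omega)\ \ (j\notin s^*).
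\end{equation}
Moreover, $\|\hat\beta^o-\beta^*\|_\infty+\|\hat\xi\|_\infty=O_P(\sqrt{\Lambda/n})$.
\end{lemma}

\begin{proof}
We have $u_j^THu_j\le1/\theta$ for $j\in s^*$, and $u_j^THu_j\le H_{jj}\le C$ otherwise. Hence $\|u_j\|_2\le C$ and $\|u_j\|_1\le C\sqrt k$. By (\ref{lin}),
\[
\hat\xi=\xi+H(\hat\beta^o-\beta^*)+r,\qquad \|r\|_\infty\le C\omega/\sqrt k .
\]
Multiplying by $u_j^T$ gives (\ref{exp}).

Let $t=t_{k/\log p}$. Split $\xi=\xi'+\xi''$ into the centred contributions of $\{|T|\le t\}$ and $\{|T|>t\}$. Lemmas \ref{lemSplit} and \ref{lemBern}, with $x=2\log p$, show that with probability tending to one
\[
\max_j|u_j^T\xi'|\le C\sqrt{g(t)\log p/n}=C\sqrt{\Lambda/n},\qquad \|\xi''\|_\infty\le C\sqrt{\log p/n}.
\]
Finally, $|u_j^T\xi''|\le C(\|\xi''_{s^*}\|_2+\|\xi''\|_\infty)$ for every $j$, and by Lemma \ref{lemSplit},
\[
E\|\xi''_{s^*}\|_2^2\le\frac{Ck(1+\log t)}{tn}\le\frac{C\Lambda}n .
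\]
As $\omega=o(\sqrt{\Lambda/n})$, the claim follows.
\end{proof}

Let $\hat s_{GIC}$ minimize GIC over all $w$ with $|w|\le k$.

\begin{theorem}\label{thGICup}
Assume (L), (D) and $\Lambda=o(a_n)$. Then, uniformly over $\cP$,
\[
P\big(GIC(w)\le GIC(s^*)\text{ for some }w\supsetneq s^*\text{ with }|w|\le k\big)\to0 .
\]
If in addition $a_n=o(n\min\{\mu^2,1/(k^2\ell)\})$, then $P(\hat s_{GIC}=s^*)\to1$ uniformly over $\cP$.
\end{theorem}

\begin{proof}
Let $m_+=|w\setminus s^*|$ and $m_-=|s^*\setminus w|$. Suppose first that $w\supsetneq s^*$, and put $\Delta=\hat\beta(w)-\hat\beta^o$. By (\ref{RE})--(\ref{loc}), on $\cE$,
\[
R_n(\hat\beta(w))-R_n(\hat\beta^o)\ge c\|\Delta\|_2^2-\sqrt{m_+}\,\|\hat\xi\|_\infty\|\Delta\|_2\ge-Cm_+\|\hat\xi\|_\infty^2 .
\]
The first claim follows, because $n\|\hat\xi\|_\infty^2=o_P(a_n)$.

For the second claim let $r_0=1/(4\sqrt{k\ell})$. By Lemma \ref{lemOr}, $\sqrt k\|\hat\xi\|_\infty=o_P(r_0)$, and $\min_{j\in s^*}|\hat\beta_j^o|\ge\mu/2$ with probability tending to one. Take any $b$ supported in $w$, and put $\Delta=b-\hat\beta^o$ and $y=\min(\|\Delta\|_2,r_0)$. Bounds (\ref{RE}) and (\ref{SC}) apply along $\Delta$ up to distance $r_0$ from $\hat\beta^o$. Using convexity beyond that distance, we get
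\[
R_n(b)-R_n(\hat\beta^o)\ge\|\Delta\|_2\big(cy-\sqrt{m_+}\,\|\hat\xi\|_\infty\big)\ge\frac c2y^2-Cm_+\|\hat\xi\|_\infty^2 .
\]
The last step uses that the bracket is positive when $y=r_0$. Moreover, $y^2\ge m_-\min(\mu^2/4,r_0^2/k)$. Thus, with probability tending to one and for all $w$ simultaneously,
\[
GIC(w)-GIC(s^*)\ge m_-\Big(cn\min\Big\{\mu^2,\frac1{k^2\ell}\Big\}-a_n\Big)+m_+\big(a_n-Cn\|\hat\xi\|_\infty^2\big),
\]
and both brackets are positive.
\end{proof}

\begin{theorem}\label{thGIClow}
Assume (L), (D), $\sigma\ge\sigma_0$ and $\theta\le\theta_0$.
\begin{enumerate}
\item There is $c>0$ such that, for large $n$ and a suitable law $P_0$ from Section 3, every penalty $a_n\le c\Lambda$ satisfies
\[
P_0\big(GIC(s^*\cup\{j\})<GIC(s^*)\text{ for some }j\notin s^*\big)\ge c .
\]
\item If $n\mu^2=o(\Lambda)$, then $\liminf_n\sup_{P\in\cP}P(\hat s_{GIC}\ne s^*)>0$ for every deterministic sequence $a_n$.
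\end{enumerate}
\end{theorem}

\begin{proof}
On $\cE$ we have $\partial_j^2R_n(b)\le C(\Sigma_n)_{jj}\le C$ for all $b$ and $j$. So adding predictor $j$ to $s^*$ lowers the minimum of $nR_n$ by at least $cn\hat\xi_j^2$. In view of (\ref{exp}) and (D), part 1 follows once we show
\begin{equation}\label{goal}
P_0\Big(\max_{j\ge k}u_j^T\xi\ge c\sqrt{\Lambda/n}\Big)\ge c .
\end{equation}

Under $P_0$ we have $s^*=S$. Independence and symmetry in the construction give $H_{Sj}=h_0v_j$ for $j\ge k$, and $H_Sf_r=h_1f_r$ for $1\le r\le d$, where
\[
h_0=(1-\pi)E\bphi''(\kappa|N_0|),\qquad h_1=h_0+\pi\alpha^2\bphi''(K_0t).
\]
By (\ref{par}), $h=h_0/h_1\in[c,1]$. Thus $u_j=e_j-hv_j$.

Condition on the types of the observations, the signs $\nu_i$ and the variables $N_{0i}$. Then $\xi=n^{-1}\sum_i\chi_iU_i$ with fixed weights $\chi_i=\nu_i\varphi'(T_i)$. If $\nu_i=-1$, then $T_i<0$ and $|\chi_i|\ge|\varphi'(0)|$. As $n\pi\ge cn/k\to\infty$, with probability tending to one
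\[
\sum_{i\ \rm regular}\chi_i^2\ge cn,\qquad q:=\sum_{i\ \rm outlying}\chi_i^2\ge cn\pi .
\]
We consider two cases.

(i) $k<\log p$, so that $\Lambda=\log p$. Take $d=1$ and all $v_j=0$. The variables $u_j^T\xi$, $j\ge k$, are conditionally independent and centred normal, with a common variance at least $c/n$. There are at least $p/2$ of them, which gives (\ref{goal}).

(ii) $k\ge\log p$. Take
\[
d=\min\{\lfloor(k-1)/2\rfloor,\lfloor\log_2(p/2)\rfloor\}\asymp\log p ,
\]
and let the vectors $v_j$ include all $2^d$ vectors $d^{-1/2}\sum_r\pm f_r$. Put $W_r=\sum_{i\ \rm outlying}\chi_i\varepsilon_{ir}$. Conditionally, $\sum_r|W_r|$ has mean at least $cd\sqrt q$ by Khintchine's inequality, and second moment at most $d^2q$. By the Paley--Zygmund inequality it exceeds $cd\sqrt q$ with probability at least $c$.

On this event choose $j$ such that the signs in $v_j$ are opposite to those of the $W_r$. The outlying observations contribute to $u_j^T\xi$ the amount
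\[
\frac{h\alpha}{n\sqrt d}\sum_{r=1}^d|W_r|\ge c\sqrt{\frac{d\pi\alpha^2}n}\ge c\sqrt{\frac{dV((k-1)/d)}n}\ge c\sqrt{\frac\Lambda n}.
\]
Given the outlying observations, the contribution of the regular ones is centred normal. It is nonnegative with probability $1/2$, and (\ref{goal}) follows.

We turn to part 2. Here $k\mu^2\to0$, so $P_0$ and $Q_k$ belong to $\cP$ for large $n$. For those $n$ with $a_n\le c\Lambda$ we use part 1. For the others we use $Q_k$. Under this law $\Sigma\preceq2I$, so $E(u_k^T\xi)^2\le C/n$, and (\ref{exp}) gives $\hat\beta_k^o=\mu+O_P(n^{-1/2}+\omega)$. Setting this coordinate to zero raises $nR_n$ by at most $Cn(\hat\beta_k^o)^2=o_P(\Lambda)$. Hence $GIC(S)<GIC(s^*)$ with probability tending to one.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thGIClow}, let $p\ge n$ and $k/\log p\to\infty$. Then exhaustive search with the EBIC penalty $a_n=\log n+2\gamma\log p$ is inconsistent under the laws $P_0$ of part 1, for every fixed $\gamma\ge0$.
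\end{corollary}

\begin{proof}
We have $a_n=O(\log p)$, while $\Lambda/\log p=V(k/\log p)\to\infty$.
\end{proof}

\begin{remark}
For the logistic loss the dependence on $k$ is caused by misspecification. If the logistic model is correct, then $E\psi^2ZZ^T=H$, and no splitting is needed in the proof of Lemma \ref{lemOr}. For $n\ge(k\ell)^3$, that lemma and Theorem \ref{thGICup} then hold with $\log p$ in place of $\Lambda$.
\end{remark}

\section{Selection consistency at the minimax order}

In Theorem \ref{thGIClow}, GIC fails because many inactive predictors inherit the large variance of a few directions of the score. We remove this effect by adding predictors to the screened model until every remaining predictor has a partial score of variance $O(1/n)$. A trace argument shows that $O(k)$ additions suffice.

To simplify notation, let the sample consist of two halves of size $n$, marked by superscripts $(1)$ and $(2)$. This does not affect any order. Fix $\lambda,\tau>0$.

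For a matrix $\hat H$, a vector $y$ and a set $A$, the reweighted Lasso $RL(y,A)$ is defined as follows. Start from $B_0=\emptyset$. For $i=1,\ldots,\lceil\log_2p\rceil$, let $b^{[i]}$ minimize
\begin{equation}\label{RL}
\tfrac12b^T\hat Hb-y^Tb+\lambda\sum_{j\notin A\cup B_{i-1}}|b_j| ,
\end{equation}
and put $B_i=\{j\notin A:|b_j^{[i]}|>\tau\}$. The output is the last set $B_i$.

The selection procedure has five steps.
\begin{enumerate}
\item Compute $\hat\beta_L$ from the first half. Put $\hat H=D^2R_n^{(1)}(\hat\beta_L)$ and $y^{(i)}=\hat H\hat\beta_L-\nabla R_n^{(i)}(\hat\beta_L)$ for $i=1,2$.
\item Find $B=RL(y^{(1)},\emptyset)$.
\item Let $\Phi(A)=\tr\big(\hat H_A^{-1}(\Sigma_n^{(1)})_A\big)$. Starting from $A=B$, add one index at a time for as long as some addition strictly increases $\Phi(A)/|A|^2$. If $B=\emptyset$, keep $A=\emptyset$.
\item Find $A'=A\cup RL(y^{(2)},A)$.
\item Compute $\hat b=\hat H_{A'}^{-1}y^{(2)}_{A'}$ and return $\hat s=\{j\in A':|\hat b_j|>\tau\}$.
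\end{enumerate}
If a required minimizer or inverse does not exist, the procedure returns $\emptyset$. It uses $O(\log p)$ Lasso problems and one greedy search.

By (\ref{RE})--(\ref{loc}), on $\cE^{(1)}$, for every fixed $K$ and large $n$,
\begin{equation}\label{REhat}
\Delta^T\hat H\Delta\ge c\Delta^TH\Delta\ge c\theta\|\Delta\|_2^2\qquad\text{if }\|\Delta\|_1\le K\sqrt k\,\|\Delta\|_2 ,
\end{equation}
where $c$ does not depend on $K$. The next lemma adapts the contraction argument for multistage Lasso methods, and is proved in the Appendix. The symbol $\triangle$ denotes symmetric difference.

\begin{lemma}\label{lemRL}
Assume (\ref{REhat}) and $\lambda=o(\tau)$. Let $A$ and $M$ be disjoint sets with $|A|\le Ck$ and $|M|\le k$. Let $b^o$ be supported in $A\cup M$, with $|b_j^o|\ge2\tau$ for $j\in M$. Suppose that
\[
y-\hat Hb^o=z+r,\qquad z_A=0,\qquad \|z\|_\infty\le\lambda/4,\qquad \sqrt k\,\|r\|_\infty\le\lambda/4 .
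\]
Then for large $n$ the set $RL(y,A)$ is well defined, and
\[
|RL(y,A)\triangle M|\le\tfrac34+C\|z_M\|_2^2/\tau^2 .
\]
\end{lemma}

\begin{lemma}\label{lemAug}
Assume (D), and suppose that $\cE^{(1)}$ holds and $|B|\le2k$. Then for large $n$ the set $A$ produced in step 3 satisfies $|A|\le Ck$. For every $j\notin A$, the vector $\hat u_j=e_j-\hat H_A^{-1}\hat H_{Aj}$ satisfies
\[
\|\hat u_j\|_1\le C\sqrt k,\qquad \hat u_j^T\Sigma\hat u_j\le C .
\]
\end{lemma}

\begin{proof}
The case $B=\emptyset$ is trivial. For $|A|\le Kk$ and large $n$,
\[
c_1|A|\le\Phi(A)\le C_1|A| ,
\]
with constants independent of $K$. The lower bound follows from $\hat H\preceq C\Sigma_n^{(1)}$. The upper bound follows from (\ref{REhat}) and the bounded diagonal of $\Sigma_n^{(1)}$.

Take $K=2C_1/c_1+1$. Every set visited in step 3 whose size is at most $Kk$ satisfies
\[
\frac{c_1}{2k}\le\frac{\Phi(B)}{|B|^2}\le\frac{\Phi(A)}{|A|^2}\le\frac{C_1}{|A|},
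\]
so its size is at most $(K-1)k$. As indices are added one at a time, this bound holds throughout.

When the search stops, for every $j\notin A$,
\[
\frac{\hat u_j^T\Sigma_n^{(1)}\hat u_j}{\hat u_j^T\hat H\hat u_j}=\Phi(A\cup\{j\})-\Phi(A)\le\Phi(A)\frac{2|A|+1}{|A|^2}\le3C_1 .
\]
The equality is the block inversion formula: $\hat H_{A\cup\{j\}}^{-1}$ equals $\hat H_A^{-1}$, padded with zeros, plus $\hat u_j\hat u_j^T/(\hat u_j^T\hat H\hat u_j)$. Now $\hat u_j^T\hat H\hat u_j\le\hat H_{jj}\le C$. This gives $\hat u_j^T\Sigma_n^{(1)}\hat u_j\le C$ and, by (\ref{REhat}), $\|\hat u_j\|_1\le C\sqrt k$. Finally, $|\hat u_j^T(\Sigma_n^{(1)}-\Sigma)\hat u_j|\le Ck\sqrt{\ell/n}\to0$.
\end{proof}

\begin{theorem}\label{thUp}
Assume (L), (D) and $\Gamma=o(n\mu^2)$. Choose $\lambda$ and $\tau$ so that $\Gamma=o(n\lambda^2)$, $\lambda=o(\tau)$ and $\tau\le\mu/2$. Then the above procedure satisfies
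\[
\sup_{P\in\cP(k,p,\mu)}P(\hat s\ne s^*)\to0 .
\]
\end{theorem}

\begin{proof}
Apply (\ref{lin}) to both halves, with $\Delta=\hat\beta_L-\beta^*$. On $\cE^{(1)}\cap\cE^{(2)}$ we obtain
\begin{equation}\label{ylin}
y^{(i)}=\hat H\beta^*-\xi^{(i)}+r^{(i)},\qquad \sqrt k\,\|r^{(i)}\|_\infty\le C\omega=o(\lambda),\qquad i=1,2 .
\end{equation}

\emph{First screening.} By Lemma \ref{lemBern}, $\|\xi^{(1)}\|_\infty=O_P(\sqrt{\log p/n})=o_P(\lambda)$. Also $E\|\xi_{s^*}^{(1)}\|_2^2\le Ck/n$. Lemma \ref{lemRL}, with $A=\emptyset$, $M=s^*$ and $b^o=\beta^*$, gives
\begin{equation}\label{first}
|B\triangle s^*|\le\tfrac34+O_P\big(k/(n\tau^2)\big).
\end{equation}
So $|B|\le2k$ with probability tending to one. From now on we condition on a first half for which the assumptions of Lemma \ref{lemAug} hold.

\emph{Second screening.} Put $M=s^*\setminus A$ and $b^o=\beta^*-\hat H_A^{-1}\xi_A^{(2)}$. By (\ref{ylin}), $y^{(2)}-\hat Hb^o=z+r^{(2)}$, where $z_A=0$ and $z_j=-\hat u_j^T\xi^{(2)}$ for $j\notin A$. Lemma \ref{lemAug} gives $E(\psi\hat u_j^TZ)^2\le C$. Hence $\|z\|_\infty=o_P(\lambda)$ by Lemma \ref{lemBern}, and the conditional mean of $\|z_M\|_2^2$ is at most $C|M|/n$. Using (\ref{first}),
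\[
\frac{\|z_M\|_2^2}{\tau^2}=O_P\Big(\frac1{n\tau^2}+\frac k{(n\tau^2)^2}\Big)=o_P(1),
\]
because $\sqrt k\le V(k)=o(n\tau^2)$. By Lemma \ref{lemRL}, $RL(y^{(2)},A)=M$ with probability tending to one. Then $A'$ equals $A^*:=A\cup s^*$, a set of size at most $Ck$ which does not depend on the second half.

\emph{Cleaning.} For $j\in A^*$ let $w_j=\hat H_{A^*}^{-1}e_j$. By (\ref{REhat}),
\[
\|w_j\|_1\le C\sqrt k,\qquad w_j^THw_j\le C,\qquad \sum_{j\in A^*}(w_j^TZ)^2\le C\|Z_{A^*}\|_2^2 .
\]
When $A'=A^*$, (\ref{ylin}) gives $\hat b_j-\beta_j^*=-w_j^T\xi^{(2)}+O(\omega)$.

Let $v_{(1)}\ge v_{(2)}\ge\ldots$ be the ordered values of $E(\psi w_j^TZ)^2$, $j\in A^*$. Sum the $m$ largest of them and apply Lemma \ref{lemSplit}. For every $t\ge1$,
\[
v_{(m)}\le C\Big(g(t)+\frac{k(1+\log t)}{mt}\Big).
\]
If $t_k\ge\sqrt m$, take $t=t_k/\sqrt m$. As $g(t)/t$ is nondecreasing, both terms in the bracket are at most $V(k)/\sqrt m$. Otherwise take $t=1$ and use $k/m\le k/(t_k\sqrt m)\le V(k)/\sqrt m$. In both cases
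\[
v_{(m)}\le C\big(1+V(k)/\sqrt m\big).
\]
Choose $x_n\to\infty$ with $1\le x_n\le\ell$ and $x_n\Gamma=o(n\tau^2)$. Apply Lemma \ref{lemBern} to the coordinate of rank $m$, with $x=x_n+2\log m$. The failure probabilities sum to at most $4e^{-x_n}$, and for $m\le p$,
\[
\big(1+V(k)/\sqrt m\big)(x_n+2\log m)\le Cx_n\Gamma .
\]
Therefore $\|\hat b-\beta^*\|_\infty\le C\sqrt{x_n\Gamma/n}+C\omega<\tau$ with probability tending to one. Since $\mu\ge2\tau$, this gives $\hat s=s^*$.
\end{proof}

\begin{corollary}\label{corMain}
Assume (L), (D), $\sigma\ge\sigma_0$ and $\theta\le\theta_0$. The minimax error probability over $\cP(k,p,\mu)$ tends to zero if $n\mu^2/\Gamma\to\infty$. For a sufficiently small $c>0$, it is at least $1/5$ for large $n$ if $n\mu^2\le c\Gamma$. For the logistic loss this holds whenever $k^2\log^4(np)=o(n)$, with
\[
\Gamma\asymp\log p+\frac{k\log\log k}{\log k}.
\]
\end{corollary}

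\begin{proof}
Combine Theorems \ref{thLow} and \ref{thUp}. Under (D), $n\mu^2\le c\Gamma$ implies $k\mu^2\to0$, so Theorem \ref{thLow} applies.
\end{proof}

\begin{remark}
The orders $\Gamma$ and $\Lambda$ differ for every loss satisfying (L). Let $k\to\infty$, $\log p\asymp V(k)$ and $n=k^7$. Then (D) holds and $\Lambda/\Gamma\asymp V(k/V(k))\to\infty$. For the pseudo-Huber loss this ratio is $k^{3/16+o(1)}$. If $\Gamma=o(n\mu^2)$ and $n\mu^2=o(\Lambda)$, the procedure of this section is uniformly consistent, while exhaustive GIC search is not for any deterministic penalty.
\end{remark}

\begin{remark}
For the logistic loss, condition (D) is close to what consistency itself requires. Here $\theta\|\beta^*\|_2^2\le E\varphi''(T)T^2\le C$, so $k$ active predictors are possible only if $\mu=O(k^{-1/2})$. For $\mu\le c/\sqrt k$, Theorem \ref{thLow} shows that uniform consistency requires $kV(k)=o(n)$. This differs from $k^2\ell^4=o(n)$ by at most a power of $\ell$. We do not determine the threshold when (D) fails.
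\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lemBern}]
Put $W=h(T)u^TZ$. By H\"older's inequality, $u^TX$ is $Subg(\sigma^2K^2k)$. Thus $EW^{2q}\le2\,q!\,(C_Kk)^q$, and $P(|W|>a)\le k^{-2}$ if $a$ is a sufficiently large multiple of $\sqrt{k\ell}$. For integers $q\ge2$,
\[
E|W|^q\le a^{q-2}v+k^{-1}(EW^{2q})^{1/2}\le C_K\,q!\,v\,a^{q-2}.
\]
Under this moment condition, Bernstein's inequality \citep[Theorem 2.10]{BLM} gives $|u^T\zeta|\le C_K\sqrt{vx/n}+ax/n$ with probability at least $1-2e^{-x}$. The second term is absorbed by the first, since $k\ell x\le3k\ell^2=o(n)$ and $v\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemLoc}]
Consider the convex set of admissible $\Delta$ for which the minimized criterion at $\beta^*+\Delta$ is at most its value at $\beta^*$. Let $\Delta$ belong to this set and satisfy $\|\Delta\|_1\le\ell^{-1/2}$. For the Lasso, (\ref{SC}) and $\|\xi\|_\infty\le\lambda_0/2$ give
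\[
c\Delta^TH_n\Delta\le\tfrac32\lambda_0\|\Delta_{s^*}\|_1-\tfrac12\lambda_0\|\Delta_{s^{*c}}\|_1 .
\]
For $\hat\beta(w)$ they give $c\Delta^TH_n\Delta\le\frac12\lambda_0\|\Delta\|_1$, with $|\supp\Delta|\le k$. In both cases $\|\Delta\|_1\le4\sqrt k\|\Delta\|_2$, and by (\ref{RE}),
\[
\theta\|\Delta\|_2^2\le\Delta^TH\Delta\le C\lambda_0\sqrt k\,\|\Delta\|_2 .
\]
This implies (\ref{loc}). The set contains $0$ and does not meet the sphere $\|\Delta\|_1=\ell^{-1/2}$, so it lies inside that sphere. It is therefore compact, and minimizers exist and satisfy (\ref{loc}).

Any $\Delta$ satisfying (\ref{loc}) has $\Delta^TH_n\Delta\le\Delta^TH\Delta+C_0\sqrt{\ell/n}\|\Delta\|_1^2\le Ck\ell/n$. By (\ref{SC}), the left side of (\ref{lin}) is at most
\[
C\sqrt\ell\,\Delta^TH_n\Delta+C_0\sqrt{\ell/n}\,\|\Delta\|_1\le Ck\ell^{3/2}/n=C\omega/\sqrt k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemRL}]
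Let $d_i=|B_i\triangle M|$, so that $d_0\le k$. Suppose that $d_{i-1}\le k$ and put $F=A\cup M\cup B_{i-1}$. Then $|F|\le Ck$. The penalized coordinates in (\ref{RL}) are those in $(M\setminus B_{i-1})\cup F^c$. If the criterion at $b^o+\Delta$ is at most its value at $b^o$, then
\[
\tfrac12\Delta^T\hat H\Delta\le(z+r)^T\Delta+\lambda\|\Delta_{M\setminus B_{i-1}}\|_1-\lambda\|\Delta_{F^c}\|_1 .
\]
Split $z^T\Delta$ over $M$, $B_{i-1}\setminus M$ and $F^c$, and split $r^T\Delta$ over $F$ and $F^c$. This gives
\[
\tfrac12\Delta^T\hat H\Delta+\tfrac\lambda2\|\Delta_{F^c}\|_1\le\Xi\|\Delta\|_2,\qquad
\Xi=\|z_M\|_2+\lambda\sqrt{d_{i-1}}+C\lambda .
\]
As $\hat H\succeq0$ and $\Xi\le C\lambda\sqrt k$, we get $\|\Delta\|_1\le C\sqrt k\|\Delta\|_2$. Then (\ref{REhat}) gives $\|\Delta\|_2\le C\Xi$. In particular the minimizer $b^{[i]}$ exists.

Every $j\in B_i\triangle M$ satisfies $|b_j^{[i]}-b_j^o|\ge\tau$, so $d_i\le C\Xi^2/\tau^2$. Since $\lambda=o(\tau)$, for large $n$ this yields both $d_i\le k$ and
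\[
d_i\le\tfrac12d_{i-1}+\tfrac18+C\|z_M\|_2^2/\tau^2 .
\]
Iterating $\lceil\log_2p\rceil$ times and using $k/p\le1/2$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bach(2010)]{Bach}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Chardon et~al.(2024)]{CLM}
H.~Chardon, M.~Lerasle and J.~Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

\bibitem[Chen and Chen(2008)]{CC}
J.~Chen and Z.~Chen. Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika}, 95:759--771, 2008.

\bibitem[Demirkaya et~al.(2022)]{DFBL}
E.~Demirkaya, Y.~Feng, P.~Basu and J.~Lv. Large-scale model selection in misspecified generalized linear models. \emph{Biometrika}, 109:123--136, 2022. Preprint: arXiv:1803.07418.

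\bibitem[Hazan et~al.(2014)]{HKL}
E.~Hazan, T.~Koren and K.~Y. Levy. Logistic regression: tight bounds for stochastic and online optimization. In \emph{Conference on Learning Theory}, 2014.

\bibitem[Huang and Zhang(2012)]{HZ}
J.~Huang and C.-H. Zhang. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. \emph{Journal of Machine Learning Research}, 13:1839--1864, 2012.

\bibitem[Kubkowski and Mielniczuk(2019)]{KM}
M.~Kubkowski and J.~Mielniczuk. Selection consistency of Lasso-based procedures for misspecified high-dimensional binary model and random regressors. arXiv:1906.04175, 2019.

\bibitem[Long and Servedio(2010)]{LS}
P.~M. Long and R.~A. Servedio. Random classification noise defeats all convex potential boosters. \emph{Machine Learning}, 78:287--304, 2010.

\bibitem[Pokarowski et~al.(2019)]{PRSFM}
P.~Pokarowski, W.~Rejchel, A.~So{\l}tys, M.~Frej and J.~Mielniczuk. Improving Lasso for model selection and prediction. arXiv:1907.03025, 2019.

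\bibitem[Takeuchi(1976)]{Tak}
K.~Takeuchi. Distribution of informational statistics and a criterion of model fitting (in Japanese). \emph{Suri-Kagaku}, 153:12--18, 1976.

\bibitem[Tsybakov(2009)]{Tsy}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wainwright(2009)]{W09}
M.~J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Transactions on Information Theory}, 55:5728--5741, 2009.

\bibitem[Wasserman and Roeder(2009)]{WR}
L.~Wasserman and K.~Roeder. High-dimensional variable selection. \emph{Annals of Statistics}, 37:2178--2201, 2009.

\bibitem[White(1982)]{White}
H.~White. Maximum likelihood estimation of misspecified models. \emph{Econometrica}, 50:1--25, 1982.

\bibitem[Zhang(2013)]{Z13}
T.~Zhang. Multi-stage convex relaxation for feature selection. \emph{Bernoulli}, 19:2277--2293, 2013.

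\end{thebibliography}
\end{document}
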